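# Optimal Black-box Bounds on the Number of Linear Solves for Control Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active set, semismooth Newton and interior point methods reduce a control constrained linear-quadratic problem to a sequence of linear problems. We determine how many are needed in the worst case by any method that accesses the reduced Hessian only through such problems, with arbitrary pointwise weights and right-hand sides. Let $\kappa\ge4$ bound the condition number, which is of order $1/\alpha$ for a small control cost $\alpha$. In $L^2$, the best error factor after $T$ solves is exactly $((\sqrt\kappa-1)/(\sqrt\kappa+1))^T$, also for randomized methods. Here the error is measured in the primal-dual variable that predicts the active set. With $n$ unknowns, deterministic methods need order $\min(\sqrt\kappa,\sqrt n)$ solves, which is sharp up to a factor $\log(n\kappa)$. For the Poisson equation itself, the primal-dual strategy can need order $\alpha^{-1/4}/|\log\alpha|$ iterations, and in a one-dimensional example the exact order is $\alpha^{-1/4}$.

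**Keywords:** Active set, Interior point method, Oracle complexity, Optimal control.

**AMS subject classification.** 49M15, 90C20, 90C60

## 1. Introduction and formulation of the problem

The primal-dual active set strategy of Bergounioux, Ito and Kunisch [BIK] replaces a control constrained problem by a sequence of equality constrained ones. It is a semismooth Newton method [HIK], and its local convergence is well understood [HU]. It converges globally if the cost $\alpha$ of the control is large enough [BIK, KR]. On general convex quadratic programs it can cycle [CHR], and several globalizations are available, see for instance [W, ADPS].

In the experiments of [BIK] the number of iterations grows as $\alpha$ decreases, and continuation in $\alpha$ reduces it. The authors call for a theory of the efficiency observed for small $\alpha$. This raises the question of how few linear problems suffice if they may be chosen in any way at all.

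In this paper the question is answered for methods that treat the reduced Hessian as a black box. They may fix the control on any set, change its cost from point to point, and use any right-hand side. All other computation is free. For a condition number bound $\kappa\ge4$ we prove the following.

- In $L^2$, no such method, deterministic or randomized, has a better worst case factor than $((\sqrt\kappa-1)/(\sqrt\kappa+1))^T$ after $T$ solves. The error is that of the variable $\xi$ defined below. The factor is attained by Peaceman–Rachford splitting, which uses no active sets.
- With $n$ unknowns, every deterministic method needs order $\min(\sqrt\kappa,\sqrt n)$ solves to halve the error in the control. Thus for $\kappa\ge n$ the $\sqrt n$ bound of interior point methods is optimal in this class, up to a factor $\log(n\kappa)$.

The classical $\sqrt\kappa$ lower bound [NY] does not apply here, because its examples are linear systems and one solve disposes of them. The lower bounds for proximal, second order and fixed point oracles in [WS, AS, PR] concern other problem classes and do not cover these solves. The lower bounds for interior point methods in [TY, DNT, ABGJ] concern particular families of methods tied to the central path. We know of no earlier result of the above type. For M-matrices, order $n^{1/3}$ iterations suffice up to logarithms [V].

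Two ideas are borrowed. Building a chain in response to the algorithm goes back to [NY], and hiding vectors in a Gaussian matrix is taken from [SER]. The new ingredient is a link of the chain that passes a signal in the constrained problem and blocks it in the linear ones.

The paper is organized as follows. Section 2 defines the algorithms and recalls the upper bounds. Section 3 treats deterministic and Section 4 randomized algorithms. These results do not restrict methods that exploit a known differential operator, such as multigrid. Section 5 therefore studies the strategy of [BIK] for the Poisson equation directly.

Let $\Omega\subset\mathbb R^N$ be open and bounded, let $S$ be a bounded operator on $L^2(\Omega)$, and consider

$$\min\ J(u)=\tfrac12\|Su-z_d\|^2+\tfrac\alpha2\|u-u_d\|^2,\qquad u\le b. \tag{$\mathcal P$}$$

Put $H=\alpha I+S^*S$ and $f=S^*z_d+\alpha u_d$. Until Section 5 we take $b=0$, as we may after a translation. The solution is characterized by

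$$Hu^*+\lambda^*=f,\qquad u^*\le0,\qquad\lambda^*\ge0,\qquad(u^*,\lambda^*)=0. \tag{1.1}$$

The discrete problem is (1.1) in Euclidean $\mathbb R^n$. A self-adjoint $H$ is called *admissible* if $\alpha I\le H\le\beta I$. Every admissible $H$ and every $f$ arise from $(\mathcal P)$, with $S=(H-\alpha I)^{1/2}$, $z_d=0$ and $u_d=f/\alpha$. We set

$$\kappa=\frac\beta\alpha,\qquad c=\sqrt{\alpha\beta},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad B=(c-H)(c+H)^{-1}.$$

Admissible operators $H$ correspond bijectively to self-adjoint $B$ with $\|B\|\le\rho$.

The variable from which [BIK] predict the active set is $\xi=\lambda+cu$. We have $cu^*=\min(\xi^*,0)$ and $|\xi^*|=\lambda^*-cu^*$. Hence $(c+H)u^*=f-|\xi^*|$ and $(c-H)u^*=\xi^*-f$. This gives the well known fixed point form of (1.1),

$$\xi^*=f+B(f-|\xi^*|). \tag{1.2}$$

## 2. Presentation of the algorithms

DEFINITION 2.1. *A solve consists in choosing a measurable $\theta:\Omega\to[0,1]$ and $g\in L^2(\Omega)$, and receiving $u$ and $Hu$, where*

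$$\theta u+(1-\theta)Hu=g. \tag{2.1}$$

*An algorithm with $T$ solves knows $\alpha$, $\beta$ and $f$. It chooses each solve as an arbitrary function of the preceding answers. After $T$ answers it returns approximations $\hat u$ and $\hat\xi$ of $u^*$ and $\xi^*$. The definition in $\mathbb R^n$ is the same.*

A step of the primal-dual strategy with active set $\mathcal A$ is the case $\theta=\chi_{\mathcal A}$, $g=(1-\chi_{\mathcal A})f$. The case $\theta=1$ evaluates $H$, and hence $J$ up to a constant and its gradient. Every system $(H+D)u=g$ with a multiplication operator $D\ge0$ is a solve. This covers barrier and penalty Newton steps, proximal steps, and continuation from larger values of $\alpha$.

In the variables $v=(c+H)u$ and $w=(c-H)u$, and after a pointwise rescaling of $g$, (2.1) reads

$$w=Bv,\qquad v=\Sigma w+g,\qquad\Sigma=\frac{c(1-\theta)-\theta}{c(1-\theta)+\theta}. \tag{2.2}$$

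Here $\Sigma$ is an arbitrary multiplication operator with $\|\Sigma\|\le1$. In particular the answer exists and is unique. From now on a solve is described by $(\Sigma,g)$ and its answer by $(v,w)$.

The following upper bounds are known, see [LM, GB] and [NN].

THEOREM 2.1. *(a) The iteration $\xi_0=f$, $\xi_{t+1}=f+B(f-|\xi_t|)$, $u_t=\min(\xi_t,0)/c$ uses one solve per step, and*

$$\|\xi_T-\xi^*\|\le\rho^T\|f-\xi^*\|,\qquad\|u_T-u^*\|\le\sqrt\kappa\,\rho^T\|u^*\|.$$

*(b) In $\mathbb R^n$, for $0<\varepsilon\le\frac12$, the bound $\|\hat u-u^*\|\le\varepsilon\|u^*\|$ can be reached with $O(\sqrt n\log(n\kappa/\varepsilon))$ solves.*

*Proof -* (a) The right side of (1.2) is a $\rho$-contraction, and $\|f-\xi^*\|=\|(H-c)u^*\|\le\beta\|u^*\|$.

(b) Put $R=\|\min(f,0)\|/\alpha$. From (1.1) we get $\|u^*\|\le R\le\kappa\|u^*\|$, and we may assume $R>0$. Entries of $f$ above $\beta R$ can be lowered to $\beta R$ without changing $u^*$.

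Let $\phi$ be the logarithmic barrier of $[-R,0]^n$. At the center of this box, the Newton decrement of $t_0J+\phi$ is below any prescribed constant if $t_0$ is a small multiple of $(\beta R^2\sqrt n)^{-1}$. The short step method [NN, Chapter 3] then increases $t$ by a factor $1+\mathrm{const}/\sqrt n$ per Newton step and maintains $J-J(u^*)=O(n/t)$. Each step is a solve. Since $\frac\alpha2\|u-u^*\|^2\le J(u)-J(u^*)$ for feasible $u$, the claim follows. ∎

## 3. Lower bounds for deterministic algorithms

In this section $C$ denotes absolute constants, $\delta_i$ are the unit vectors of $\mathbb R^n$, and $\mathbf 1=\sum_i\delta_i$.

### 3.1. The Discrete Case

THEOREM 3.1. *There is an absolute constant $C_0$ with the following property. Let $\kappa\ge4$, $0<\varepsilon\le\frac12$, $n\ge C_0\,\kappa\,\varepsilon^{-2}\log(1/\varepsilon)$ and $f=-\delta_1$. For every deterministic algorithm with $T$ solves there is an admissible $H$ such that*

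$$\|\hat\xi-\xi^*\|\ge(\rho^T-\varepsilon)\|f-\xi^*\|,\qquad\|\hat u-u^*\|\ge(\rho^{T+1}-\varepsilon)\|u^*\|. \tag{3.1}$$

The idea is as follows. A pair of indices $a,a'$ carries an odd vector $\delta_a-\delta_{a'}$ and an even vector $\delta_a+\delta_{a'}$. We let $B$ map the even vector of each pair to the odd vector of the next. In (1.2) the absolute value turns odd into even, so the solution extends along the whole chain. In (2.2) no such conversion occurs if $\Sigma_a=\Sigma_{a'}$. A solve therefore does not get past the first pair that the algorithm has not located.

To make the answers exact, the vectors must be perturbed by about $\kappa^{-1/4}$ when $n$ is of order $\kappa$. This is too much for the contraction estimate, and we use a sharper one.

LEMMA 3.1. *Let $u\le0$, $\lambda\ge0$ and $R=\lambda+cu-f-B(f-\lambda+cu)$. Then*

$$c^2\|u-u^*\|^2+\|\lambda-\lambda^*\|^2\le\sqrt\kappa\,\|R\|^2+\kappa\|BR\|^2+2\sqrt\kappa\,|(cu,\lambda)|.$$

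*Proof -* Let $s=Hu+\lambda-f=H(u-u^*)+(\lambda-\lambda^*)$. The sign conditions give $(u-u^*,\lambda-\lambda^*)\ge(u,\lambda)$. Expanding $(s,H^{-1}s)$, we obtain

$$\alpha\|u-u^*\|^2+\beta^{-1}\|\lambda-\lambda^*\|^2\le(s,H^{-1}s)+2|(u,\lambda)|.$$

Moreover $R=(I+B)s$, $I+B=2c(c+H)^{-1}$ and $I-B^2=4cH(c+H)^{-2}$. Therefore

$$c\,(s,H^{-1}s)=(R,(I-B^2)^{-1}R)\le\|R\|^2+(1-\rho^2)^{-1}\|BR\|^2.$$

Multiply the first inequality by $\beta=c\sqrt\kappa$ and use $(1-\rho^2)^{-1}\le\sqrt\kappa$. ∎

Put

$$m=\lceil\sqrt\kappa\log(1/\varepsilon)\rceil,\qquad\eta=\frac{32m}n,\qquad r=\frac\rho{(1+7\eta)^2}.$$

Then $\rho^m\le e^{-2m/\sqrt\kappa}\le\varepsilon/2$, so we may assume $T<m$. Also $\sqrt\kappa\,\eta\le C\varepsilon^2/C_0<1$ for large $C_0$. The construction below uses random draws, of which one outcome is selected at the end.

**Construction.** Set $e_0=e_0'=\delta_1$ and $U_0=\{0\}$. For $t=1,\dots,m$:

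1. If $t\le T$, let $(\Sigma_t,g_t)$ be the solve requested by the algorithm. Otherwise let $\Sigma_t=0$ and $g_t=0$.

2. Let $W_t$ be the span of $\mathbf 1,e_0,\Sigma_te_0,g_t$, of the outputs $\hat u,\hat\xi$ if $t>T$, and of
$$o_j,\ e_j,\ \Sigma_to_j,\ \Sigma_te_j,\ v_j,\ \delta_{a_j},\ \delta_{a_j'},\ \pi_j\qquad(1\le j<t).$$
Let $P_t$ be the orthogonal projection onto $W_t$.

3. Discard the indices $i$ with $\|P_t\delta_i\|^2>\eta$. Sort the others by the entries of $\Sigma_t$ and group them into consecutive pairs. Discard the pairs whose two entries differ by more than $\eta$. Draw $(a_t,a_t')$ uniformly from the remaining pairs, in uniformly random order. Let $\pi_t\in\mathbb R^n$ be the common distribution of $a_t$ and $a_t'$.

4. Put
$$\hat o_t=\frac{\delta_{a_t}-\delta_{a_t'}}{\sqrt2},\quad\hat e_t=\frac{\delta_{a_t}+\delta_{a_t'}}{\sqrt2},\quad o_t=(I-P_t)\hat o_t,\quad e_t'=(I-P_t)\hat e_t,$$
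$$B_t=r\sum_{j=1}^t\big(o_je_{j-1}^\top+e_{j-1}o_j^\top\big). \tag{3.2}$$
Answer with $v_t=(I-\Sigma_tB_t)^{-1}g_t$ and $w_t=B_tv_t$.

5. Let $U_t=\operatorname{span}(v_1,\dots,v_t)$. Let $q_t$ be a unit vector of $U_t$ orthogonal to $U_{t-1}$, or $0$ if there is none. Put $e_t=e_t'-(e_t',q_t)q_t$.

Since $\sum_i\|P_t\delta_i\|^2=\dim W_t\le8m$, Step 3 first discards at most $n/4$ indices. The differences within the pairs add up to at most $2$, so it then discards at most $2/\eta\le n/16$ pairs. At least $n/4$ pairs remain, and hence $0\le\pi_t\le2/n$.

As $\eta<1$, the vector $\pi_t$ vanishes at the index $1$ and at all indices drawn earlier. We also record that

$$\|P_t\varphi\|^2\le2\eta\|\varphi\|^2\quad\text{if }\varphi\text{ is supported in }\{a_t,a_t'\}. \tag{3.3}$$

Let $Q$ be the matrix with columns $e_0,o_1,e_1,\dots,o_m,e_m$. Let $Q'$ be the same matrix with $e_j'$ in place of $e_j$.

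LEMMA 3.2. *The construction is well defined, and*

$$\|Q'\|\le1,\qquad\|Q'^\top Q'-I\|\le2\eta,\qquad\|Q-Q'\|\le7\eta.$$

*The matrix $B=B_m$ satisfies $\|B\|\le\rho$, and all answers are exact for $B$.*

*Proof -* The vectors $o_t,e_t'$ are orthogonal to $W_t$, which contains all earlier columns of $Q'$. With (3.3) this gives the first two bounds.

The $q_t$ are mutually orthogonal, so the third bound follows from $|(e_t',q_t)|\le7\eta$. We prove this by induction. If it holds before step $t$, then $\|B_t\|\le r(1+7\eta)^2=\rho$, and $v_t$ is defined.

Consider the linear map $v\mapsto v-r(e_{t-1},v)\Sigma_to_t$. It fixes $U_{t-1}\subset W_t$, because $e_{t-1}\perp U_{t-1}$. By (3.2) it maps $v_t=g_t+\Sigma_tB_tv_t$ into $W_t$. Hence it maps $q_t$ into $W_t$. Since $e_t'\perp W_t$ and $\|e_{t-1}\|\le1$, we get $|(e_t',q_t)|\le|(e_t',\Sigma_to_t)|$. Omitting the index $t$,

$$(e',\Sigma o)=(\hat e,\Sigma\hat o)-(P\hat e,P\Sigma\hat o)-(P\Sigma\hat e,P\hat o)+(P\hat e,\Sigma P\hat o).$$

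The first term has modulus at most $\eta/2$ by Step 3. Each of the others has modulus at most $2\eta$ by (3.3). This completes the induction.

Finally, for $j>t$ both $o_j$ and $e_{j-1}$ are orthogonal to $U_t$. Thus $Bv_t=B_tv_t=w_t$. ∎

Next we build an approximate solution. Let $d_j=\frac2n\mathbf 1-\pi_j$. Its entries lie in $[0,2/n]$ and add up to $1$. Define

$$X=\sum_{j=1}^m\rho^j\hat o_j,\qquad Y=e_0+\sum_{j=1}^m\rho^j(\hat e_j+\sqrt2\,d_j),\qquad\sigma_t=\sum_{j=t+1}^m\rho^{2j},\qquad\sigma=1+\sigma_0.$$

By Cauchy–Schwarz,

$$\frac1n\Big(\sum_{j=0}^m\rho^j\Big)^2\le\eta\sigma,\qquad\Big\|\sum_{j=1}^m\rho^jd_j\Big\|\le2\sqrt{\eta\sigma}. \tag{3.4}$$

In particular $\|X\|+\|Y\|\le C\sqrt\sigma$.

Index the coordinates of $\mathbb R^{2m+1}$ by the columns of $Q$. Let $\bar X$ have the entry $\rho^j$ at $o_j$ for $1\le j\le m$. Let $\bar Y$ have the entry $\rho^j$ at $e_j$ for $0\le j\le m$. Their other entries are zero.

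LEMMA 3.3. *For some outcome of the draws,*

$$\|X-Q\bar X\|\le C\sqrt{\eta\sigma},\qquad\|Q'^\top X-\bar X\|+\|Q'^\top Y-\bar Y\|\le C\eta\sqrt\sigma.$$

*Proof -* By Markov's inequality it suffices to prove the bounds in mean square. Given the first $j-1$ draws, $\hat o_j$ has mean $0$ and $\hat e_j$ has mean $\sqrt2\pi_j$. Thus $X-Q\bar X=\sum\rho^jP_j\hat o_j$ is a sum of martingale differences. Its mean square is at most $2\eta\sigma$.

We turn to $Y$. The vector $e_0$ is orthogonal to the other columns of $Q'$, and $|(e_0,Y)-1|\le C\eta\sqrt\sigma$. For $\varphi\in\{o_t,e_t'\}$ with $t\ge1$ we have $\varphi\perp\mathbf 1$. Hence

$$(\varphi,Y)=\sum_{j=1}^m\rho^j(\varphi,\hat e_j-\sqrt2\pi_j).$$

We distinguish three kinds of terms.

- Terms with $j<t$ vanish, since $\hat e_j,\pi_j\in W_t$.

- For $j=t$, (3.3) gives $|(e_t',\hat e_t)-1|\le2\eta$ and $|(o_t,\hat e_t)|\le2\eta$. It also gives $|(\varphi,\pi_t)|\le2\sqrt2/n+2\sqrt{\eta/n}\le C\eta$. These terms therefore reproduce $\bar Y$ up to a vector of norm $C\eta\sqrt\sigma$.

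- For fixed $j$, collect the numbers $(\varphi,\hat e_j-\sqrt2\pi_j)$ with $1\le t<j$ in a vector $Z_j\in\mathbb R^{2m+1}$. The $Z_j$ are martingale differences. On the support of $\pi_j$, the vector $\varphi$ coincides with $-P_t\hat o_t$ or $-P_t\hat e_t$. So the conditional mean of $\|Z_j\|^2$ is at most
$$2\sum_\varphi\sum_i\pi_j(i)\varphi(i)^2\le2\cdot2m\cdot\frac2n\cdot2\eta\le\eta^2.$$
Consequently $\mathbb E\|\sum\rho^jZ_j\|^2\le\eta^2\sigma$.

The argument for $X$ is the same, with $\hat o_j$ in place of $\hat e_j-\sqrt2\pi_j$. ∎

*Proof of Theorem 3.1 -* Fix an outcome as in Lemma 3.3, and let $H$ correspond to $B=B_m$. By Lemma 3.2, $H$ is admissible, and the algorithm run on $H$ returns $\hat u,\hat\xi$. Define

$$c\tilde u=-(X+Y)=-e_0-\sqrt2\sum_{j=1}^m\rho^j(\delta_{a_j}+d_j),$$

$$\tilde\lambda=f+Y-X=\sqrt2\sum_{j=1}^m\rho^j(\delta_{a_j'}+d_j).$$

Then $\tilde u\le0$, $\tilde\lambda\ge0$ and $\tilde\xi:=\tilde\lambda+c\tilde u=f-2X$. The drawn indices are distinct, so $(\delta_{a_j}+d_j,\delta_{a_l'}+d_l)\le6/n$ for all $j,l$. By (3.4), $|(c\tilde u,\tilde\lambda)|\le C\eta\sigma$.

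The residual in Lemma 3.1 is $R=-2(X-BY)$. Write $B=rQ\Gamma Q^\top$, where $\Gamma$ exchanges the coordinates at $e_{j-1}$ and $o_j$ and annihilates the one at $e_m$. Then $\rho\Gamma\bar Y=\bar X$. Lemmas 3.2 and 3.3 give

$$\|BY-Q\bar X\|\le\|Q\|\,\|rQ^\top Y-\rho\bar Y\|\le C\eta\sqrt\sigma.$$

Hence $\|R\|\le C\sqrt{\eta\sigma}$. In addition,

$$Q^\top(X-BY)=(Q^\top X-\bar X)+(I-Q^\top Q)\bar X+Q^\top(Q\bar X-BY),$$

and each term has norm at most $C\eta\sqrt\sigma$. Thus $\|BR\|\le C\eta\sqrt\sigma$. Since $\sqrt\kappa\,\eta\le1$, Lemma 3.1 yields

$$c\|\tilde u-u^*\|+\|\tilde\xi-\xi^*\|\le C(\sqrt\kappa\,\eta\,\sigma)^{1/2}. \tag{3.5}$$

The columns $o_t,e_t'$ with $t>T$ are orthogonal to $\hat u$, $\hat\xi$ and $f$. They form a matrix of norm at most $1$. Applying its transpose and using Lemma 3.3, we find

$$\|\hat\xi-\tilde\xi\|\ge2\sqrt{\sigma_T}-C\eta\sqrt\sigma,\qquad c\|\hat u-\tilde u\|\ge\sqrt{2\sigma_T}-C\eta\sqrt\sigma.$$

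On the other hand, $\|f-\tilde\xi\|=2\sqrt{\sigma_0}$ and $c\|\tilde u\|\le\sqrt{2\sigma}+C\sqrt{\eta\sigma}$. Since $\rho\ge\frac13$, we have $\sigma\le10\sigma_0$. Summing the geometric series gives

$$\sqrt{\sigma_T/\sigma_0}\ge\rho^T-\rho^m,\qquad\sqrt{\sigma_T/\sigma}\ge\rho^{T+1}-\rho^m. \tag{3.6}$$

Together with (3.5), this proves (3.1) with $\rho^m+C(\sqrt\kappa\,\eta)^{1/2}$ in place of $\varepsilon$. For large $C_0$ that number is at most $\varepsilon$. ∎

COROLLARY 3.1. *Let $\kappa\ge4$. Let $T(n,\kappa)$ be the least number of solves with which a deterministic algorithm guarantees $\|\hat u-u^*\|\le\frac12\|u^*\|$ for all $f\in\mathbb R^n$ and all admissible $H$. Then*

$$C^{-1}\min(\sqrt\kappa,\sqrt n)-1\le T(n,\kappa)\le C\min(\sqrt\kappa,\sqrt n)\log(n\kappa).$$

*Proof -* The upper bound follows from Theorem 2.1. For the lower bound take $\varepsilon=\frac14$ and $\kappa'=\min(\kappa,n/(16C_0\log4))$. If $\kappa'<4$, then $n$ is bounded and the claim is trivial. Otherwise apply Theorem 3.1 with $\beta=\alpha\kappa'$. It gives $(1-2/\sqrt{\kappa'})^{T+1}\le\frac34$, and so $T+1\ge\sqrt{\kappa'}/8$. ∎

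### 3.2. The Continuous Case

COROLLARY 3.2. *Let $\kappa\ge4$. In $L^2(\Omega)$,*

$$\inf\ \sup\ \frac{\|\hat\xi-\xi^*\|}{\|f-\xi^*\|}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^T.$$

*The infimum is over deterministic algorithms with $T$ solves. The supremum is over $f$ and admissible $H$ with $\xi^*\ne f$, and it may be restricted to state operators $S$ of finite rank. The corresponding value for $\|\hat u-u^*\|/\|u^*\|$ lies between $\rho^{T+1}$ and $\sqrt\kappa\,\rho^T$.*

*Proof -* The upper bounds are Theorem 2.1(a). Divide $\Omega$ into $n$ cells of equal measure, and identify $\mathbb R^n$ isometrically with the piecewise constant functions. Let $P$ denote averaging over the cells. Extend an admissible matrix $H$ to $\alpha I+(H-\alpha)P$. For piecewise constant $f$ this does not change the solution of (1.1).

Put $d=\theta+\alpha(1-\theta)$ and $\omega=(1-\theta)/d$, so that $0\le\omega\le1/\alpha$. Equation (2.1) becomes $u=g/d-\omega(H-\alpha)Pu$. Averaging gives

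$$(1-\alpha P\omega)\,Pu+(P\omega)\,HPu=P(g/d).$$

The two coefficients are nonnegative and their sum is positive. After division by this sum the equation is one solve in $\mathbb R^n$, whose answer determines the answer in $L^2$.

Every algorithm in $L^2$ thus induces one in $\mathbb R^n$. Its outputs $P\hat u$ and $P\hat\xi$ have no larger errors. Apply Theorem 3.1 and let $\varepsilon\to0$. ∎

## 4. Randomized algorithms

The matrix of Section 3 is adapted to the algorithm, and a random right-hand side could expose its chain. We now show that randomization does not improve the mesh independent rate. The solves and outputs of a randomized algorithm are Borel functions of the preceding answers and of an independent random seed.

THEOREM 4.1. *Let $\kappa\ge4$, $0<\varepsilon\le\frac12$ and $f=-\delta_1$. There is $n_0(\kappa,\varepsilon)$ with the following property. For $n\ge n_0$ and every randomized algorithm with $T$ solves, there is an admissible $H$ such that (3.1) holds with probability at least $1-\varepsilon$. The same conclusion holds in $L^2(\Omega)$ for a suitable $f$.*

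By Fubini's theorem, it suffices to find a distribution of matrices for which the assertion holds for every deterministic Borel algorithm. The passage to $L^2$ is as in Corollary 3.2.

Let $U_t=\operatorname{span}(v_1,\dots,v_t)$, with orthogonal projection $\Pi_t$. After $t$ solves the algorithm knows $B$ on $U_t$. We may therefore assume that its next solve satisfies

$$\|g\|=1,\qquad g\perp(I-\Sigma B)U_t. \tag{4.1}$$

Indeed, it can compute the answer to the component of $g$ in $(I-\Sigma B)U_t$ by itself. If nothing remains, it may ask any solve satisfying (4.1). Since $\|I-\Sigma B\|\le2$, (4.1) implies

$$\operatorname{dist}(v_{t+1},U_t)\ge\tfrac12. \tag{4.2}$$

Let $\mathcal B$ be the set of symmetric matrices of norm less than $1$. A record $\omega=(v_s,w_s)_{s\le t}$ of answers determines $\Sigma_1,\dots,\Sigma_t$. A matrix in $\mathcal B$ produces this record if and only if it lies in the affine space

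$$F_\omega=\{B=B^\top:\ Bv_s=w_s\text{ for }s\le t\}.$$

LEMMA 4.1. *There is a measure $\mu_t$ on the records such that, for every Borel function $\Psi\ge0$,*

$$\int_{\mathcal B}\Psi\,dB=\int\int_{\mathcal B\cap F_\omega}\Psi(B)\prod_{s\le t}|\det(I-B\Sigma_s)|\,dB\,d\mu_t(\omega).$$

*Here $dB$ is Lebesgue measure on the respective affine space.*

*Proof -* We use induction on $t$. Fix $F_\omega$ and the next solve $(\Sigma,g)$. The answer $w(B)$ solves $w=B(\Sigma w+g)$. Its derivative in a direction $Z$ tangent to $F_\omega$ is $(I-B\Sigma)^{-1}Zv$, where $v=\Sigma w+g$. By (4.2), the map $Z\mapsto Zv$ is onto $U_t^\perp$. It depends on $B$ only through $w$.

By symmetry $\Pi_tB$ is constant on $F_\omega$. Hence so are $\Pi_t(I-B\Sigma)$ and its kernel $L$, and $w(B)$ stays in a translate of $L$. The matrix $I-B\Sigma$ is block triangular from $L\oplus L^\perp$ to $U_t^\perp\oplus U_t$, and its block $L^\perp\to U_t$ is constant. So the determinant of the block $L\to U_t^\perp$ is a constant multiple of $\det(I-B\Sigma)$.

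The normal Jacobian of $B\mapsto w(B)$ is therefore $j(w)/|\det(I-B\Sigma)|$ with $j(w)>0$. The coarea formula completes the induction. ∎

*Proof of Theorem 4.1 -* Take $m>T$ as in Section 3, and let $\tau>0$ be small. Limits are taken in probability as $n\to\infty$, uniformly over the algorithms. In Steps 2 and 3, constants may depend on $\kappa$, $m$ and $\tau$.

*Step 1: the distribution.* Choose $m$ disjoint blocks of $\nu=\lfloor(n-1)/m\rfloor$ indices, none containing the index $1$. Let $s_j$ be supported in block $j$. Its entries there equal $1$ and $-1$ with probability $\tau/2$ each, and $0$ otherwise. All entries are independent. With $\mathbf 1_j$ the indicator of block $j$, put

$$e_0=\delta_1,\qquad o_j=\frac{s_j}{\sqrt{\tau\nu}},\qquad e_j=\frac{|s_j|-\tau\mathbf 1_j}{\sqrt{\tau\nu}}.$$

The Gram matrix of these vectors tends to a diagonal matrix with entries $1$ and $1-\tau$. Moreover $\|e_j-|o_j|\|=\sqrt\tau$.

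Define $B_t$ by (3.2) with $r=\rho-5\tau$. Let $G$ be an independent symmetric matrix with density $\psi(G)$ proportional to $\exp(-n\operatorname{tr}G^2/(4\tau^2))$. Then $\|G\|\to2\tau$, see [AGZ, Chapter 2]. Hence the event

$$\mathcal G=\{\|G\|\le3\tau\ \text{ and }\ \|B_t\|\le\rho-4\tau\text{ for all }t\}$$

has probability tending to $1$. We take $B=B_m+G$ on $\mathcal G$ and $B=0$ otherwise.

We shall prove for $t=0,\dots,T$ that

$$\Pi_t\varphi\to0\quad\text{for all }\varphi\in\mathcal H_t:=\{e_t,o_{t+1},e_{t+1},\dots,o_m,e_m\}. \tag{4.3}$$

For $t=0$ this is trivial.

*Step 2: a change of measure.* Assume (4.3) for some $t$. Put $K=B_m-B_t$ and

$$A=B-(I-\Pi_t)K(I-\Pi_t)=B_t+G+E,\qquad E=\Pi_tK+(I-\Pi_t)K\Pi_t.$$

Then $E$ has rank at most $4m$, and $\|E\|\to0$. For $0<\delta\le\tau$ let $\mathcal G_\delta=\mathcal G\cap\{\|E\|\le\delta\}$. On this event $\|A\|\le\rho$, and $A$ produces the same first $t$ answers as $B$.

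Write $s=(s_1,\dots,s_m)$. We claim that every Borel set $\mathcal E$ of pairs $(A,s)$ with $\|A\|\le\rho$ satisfies

$$\mathbb P\big(\mathcal G_\delta,\ (A,s)\in\mathcal E\big)\le Ce^{C\delta n}\,\mathbb P\big((B_t+G,s)\in\mathcal E\big). \tag{4.4}$$

To see this, fix $s$ and express both probabilities by Lemma 4.1. On each $F_\omega$ the map $B\mapsto A$ is a translation. On $\mathcal G_\delta$, the ratio of the two Gaussian densities is

$$\frac{\psi(G)}{\psi(G+E)}=\exp\Big(\frac{n\operatorname{tr}(2GE+E^2)}{4\tau^2}\Big)\le e^{C\delta n}.$$

Since $B-A$ has rank at most $2m$, each determinant at $B$ is at most $(1+2/(1-\rho))^{2m}$ times the one at $A$. This proves (4.4).

*Step 3: the next solve.* Let $t<T$. The next solve $(\Sigma,g)$ is a function of $A$. So are $h=(I-\Sigma A)^{-1}g$ and $M=(I-\Sigma A)^{-1}\Sigma$, whose norms are at most $(1-\rho)^{-1}$. For $\gamma>0$, let $\mathcal E$ be the set where one of the numbers

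$$(\varphi,h),\qquad(\varphi,Me_t),\qquad(\varphi,Mo_{t+1}),\qquad\varphi\in\mathcal H_{t+1}, \tag{4.5}$$

exceeds $\gamma$ in modulus.

On the right side of (4.4), $B_t+G$ and $e_t$ are independent of $s_{t+1},\dots,s_m$. The entries of $\varphi$ are independent, centered and bounded by $(\tau\nu)^{-1/2}$. Hoeffding's inequality therefore applies to the first two numbers in (4.5). For the third, we condition on everything except the signs of the entries of $s_{t+1}$. This fixes $\varphi$ and $M$, and Hoeffding's inequality applies to the signs. Thus

$$\mathbb P((B_t+G,s)\in\mathcal E)\le Ce^{-\gamma^2n/C}.$$

Choosing $\delta$ small in terms of $\gamma$, we conclude from (4.4) that the numbers (4.5) tend to $0$.

Now let $B^\circ=B_{t+1}+G+E$ and $v^\circ=(I-\Sigma B^\circ)^{-1}g$. On $\mathcal G_\tau$ we have $\|B^\circ\|\le\rho$, and

$$v^\circ=h+r(e_t,v^\circ)Mo_{t+1}+r(o_{t+1},v^\circ)Me_t.$$

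Hence $(\varphi,v^\circ)\to0$ for $\varphi\in\mathcal H_{t+1}$. It follows that $(B-B^\circ)v^\circ=(B_m-B_{t+1}-E)v^\circ\to0$, and so $v_{t+1}-v^\circ\to0$. By (4.2) and the induction hypothesis, (4.3) holds for $t+1$.

The outputs are functions of the matrix $A$ for $t=T$. The same use of (4.4) and Hoeffding's inequality shows that the lines spanned by $\hat\xi$ and $\hat u$ are asymptotically orthogonal to $o_j$ and $e_j$ for all $j>T$.

*Step 4: the solution.* In this step $\approx$ means equality up to $C\sqrt\tau$ and terms tending to $0$, with $C$ independent of $\tau$. Put $X=\sum_{j=1}^m\rho^jo_j$, $Y=\sum_{j=0}^m\rho^je_j$ and $\tilde\xi=f-2X$.

We have $f-|\tilde\xi|\approx-2Y$ and $BY\approx X$. Since the right side of (1.2) is a contraction, $\xi^*\approx f-2X$ and $cu^*\approx-(X+Y)$.

By Step 3, up to errors of the same kind, $\|\hat\xi-\xi^*\|\ge2\sqrt{\sigma_T}$ and $c\|\hat u-u^*\|\ge\sqrt{2\sigma_T}$. Likewise $\|f-\xi^*\|\le2\sqrt{\sigma_0}$ and $c\|u^*\|\le\sqrt{2\sigma}$. Now (3.6) gives (3.1) with probability at least $1-\varepsilon$, if first $\tau$ is chosen small and then $n$ large. ∎

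REMARK 4.1. *The proof gives no polynomial bound on $n_0$. Whether the $\sqrt n$ lower bound holds for randomized algorithms remains open.*

## 5. The Poisson problem

We return to the problem of [BIK], with $S=(-\Delta)^{-1}$ under Dirichlet conditions, smooth $\Omega$, $N\le3$ and $b\in L^\infty(\Omega)$. For a set $\mathcal A_j$, let $u_j$ minimize $J$ subject to $u=b$ on $\mathcal A_j$. Let $y_j=Su_j$ and $p_j=S(z_d-y_j)$. Then $p_j=\alpha(u_j-u_d)$ on $\mathcal I_j=\Omega\setminus\mathcal A_j$.

The primal-dual strategy sets $\mathcal A_{j+1}=\{p_j>\alpha(b-u_d)\}$. In particular,

$$\mathcal A_{j+1}\subset\mathcal A_j\cup\{u_j>b\}. \tag{5.1}$$

The modified algorithm of [BIK, Section 4] has this property too. We show that it limits the speed of the active set. This is a continuous counterpart of the peeling of mesh layers proved in [PH] for discrete obstacle problems.

### 5.1. A bound on the speed of the active set

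THEOREM 5.1. *Let $D_r\subset\Omega$ be a ball of radius $r$ with $z_d\in C^4(\overline{D_r})$ and $u_d\in C^2(\overline{D_r})$. Suppose that $-\Delta z_d\le b-\gamma$ on $D_r$ for some $\gamma>0$. There are $\alpha_0,c_0,C>0$, depending only on these data, with the following property. If $\alpha\le\alpha_0$, $\mathcal A_0\cap D_r=\emptyset$ and (5.1) holds, then*

$$|u_j+\Delta z_d|\le C\sqrt\alpha\ \text{ on }D_{r/2}\qquad\text{for all }j\le c_0\,\alpha^{-1/4}/|\log\alpha|.$$

*Proof -* Suppose that $\mathcal A_j$ misses the concentric ball $D_s$, where $r/2\le s\le r$. On $D_s$ the function $W=y_j-z_d+i\sqrt\alpha\,(u_j+\Delta z_d)$ solves

$$-\Delta W+i\alpha^{-1/2}W=-i\sqrt\alpha\,\Delta(u_d+\Delta z_d).$$

By scaling, the decaying fundamental solution has $L^1$ norm $C\sqrt\alpha$. Convolution therefore gives a particular solution $W_0$ with $|W_0|\le C\alpha$. Put $W_1=W-W_0$. Since $J(u_j)\le J(b)$, we have $\|W_1\|_{L^2(D_s)}\le C$.

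Test the homogeneous equation for $W_1$ with $\zeta^2\overline{W_1}$, where $\zeta$ is a cutoff function. The real and imaginary parts give

$$\|\zeta\nabla W_1\|\le2\|W_1\nabla\zeta\|,\qquad\alpha^{-1/2}\|\zeta W_1\|^2\le4\|W_1\nabla\zeta\|^2.$$

Thus the $L^2$ norm of $W_1$ is at least halved whenever the radius decreases by $4\alpha^{1/4}$. Also $\Delta|W_1|^2=2|\nabla W_1|^2\ge0$. The mean value inequality on balls of radius $\alpha^{1/4}$ now gives $|W_1|\le\alpha$ on $D_{s-d}$, where $d=C\alpha^{1/4}|\log\alpha|$.

On $D_{s-d}$ we obtain $|u_j+\Delta z_d|\le C\sqrt\alpha<\gamma$, and hence $u_j<b$. By (5.1), $\mathcal A_{j+1}$ misses $D_{s-d}$. Induction on $j$ completes the proof. ∎

For example, let $b=u_d=0$ and $z_d=|x|^2$, and start from the unconstrained solution, so that $\mathcal A_0=\emptyset$. Then $f=Sz_d\ge0$ and $u^*=0$. Yet $u_j$ stays close to $-2N$ on a fixed ball for order $\alpha^{-1/4}/|\log\alpha|$ iterations.

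### 5.2. An example with the exact order

THEOREM 5.2. *Let $\Omega=(0,1)$, $b=u_d=0$, $z_d(x)=x$ and $\mathcal A_0=\emptyset$. For every $\alpha\in(0,1]$ the primal-dual strategy reaches $\mathcal A_j=\Omega$ and $u_j=u^*=0$ in finitely many steps. Their number lies between $C^{-1}\alpha^{-1/4}$ and $C\alpha^{-1/4}$, with an absolute constant $C$.*

*Proof -* Rescale $\Omega$ to $(0,L)$ with $L=\alpha^{-1/4}$, and let $\chi$ be the indicator of $\mathcal I_j$. Then $p=p_j$ satisfies

$$p''''+\chi p=0,\qquad p(0)=p''(0)=p(L)=0,\qquad p''(L)<0,$$

and $\mathcal A_{j+1}=\{p>0\}$.

Let $\Phi=(\phi_1,\phi_2)$ solve the same differential equation with $\Phi(0)=\Phi''(0)=0$, $\Phi'(0)=(1,0)$ and $\Phi'''(0)=(0,1)$. The minors $M_{kl}=\det(\Phi^{(k)},\Phi^{(l)})$ satisfy $M_{12}=M_{03}$ and

$$M_{01}'=M_{02},\quad M_{02}'=2M_{03},\quad M_{03}'=M_{13},\quad M_{13}'=M_{23}+\chi M_{01},\quad M_{23}'=\chi M_{02}. \tag{5.2}$$

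At $0$ we have $M_{13}=1$, and the other minors vanish. So all minors are nonnegative, and $M_{01},M_{02},M_{03}>0$ for $x>0$. It follows that $p$ is a positive multiple of $\det(\Phi(x),\Phi(L))$, and that $p>0$ just left of $L$.

*Spacing of the zeros.* At a zero $x_1\in(0,L)$, the function $p$ is a multiple of $\det(\Phi(x_1),\Phi(x))$. Hence $p',p'',p'''$ have the same strict sign there, say positive. The cubic Taylor polynomial $P$ at $x_1$ then increases to the right of $x_1$. Up to the next zero we have $p\le P$, and therefore $p\ge P\,(1-(x-x_1)^4/24)$. So the next zero is at distance more than $2$. Consequently, for every $j$, each component of $\mathcal I_j$ has length more than $2$ or is adjacent to $0$.

*Upper bound.* Let $\mathcal I_j\ne\emptyset$, $x_j=\sup\mathcal I_j$ and $h(x)=\det(\Phi(x),\Phi'''(x_j))$. On $[x_j,L]$ we have $h=M_{03}>0$. If $h>0$ on $(x',L]$, then $(p/h)'$ is a nonzero multiple of $M_{01}/h^2$ there, and so $p>0$ on $(x',L)$. There are two cases.

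- Suppose that $(x_j-1,x_j)\subset\mathcal I_j$. For $\chi=1$ the matrix of (5.2) is nonnegative and irreducible, so its exponential has positive entries. Hence $M_{13}+M_{23}\le CM_{03}$ at $x_j$. The Cauchy data of $h$ at $x_j$ are $(M_{03},M_{13},M_{23},0)$. Thus $h>0$ on $[x_j-c_1,x_j]$ for an absolute $c_1>0$, and $\mathcal I_{j+1}\subset(0,x_j-c_1]$.

- Otherwise $\mathcal I_j=(0,x_j]$ with $x_j<1$. On this interval the power series give $\phi_1,\phi_2,\phi_2'''>0$ and $\phi_1'''<0$. Then $h>0$ on $(0,L]$, and $\mathcal I_{j+1}=\emptyset$.

The number of steps is therefore at most $L/c_1+1$.

*Lower bound.* Suppose that $\chi=1$ on $(x_0-1,x_0+1)$ and $p>0$ on $(x_0-K,x_0+K)$, with $K\ge1$. Taylor's formula gives

$$0\le p(x_0+K)+p(x_0-K)\le2p(x_0)+K^2p''(x_0)-\frac{(K-1)^3}6\int_{x_0-1}^{x_0+1}p.$$

All norms on the solutions of $p''''+p=0$ are equivalent, so $|p(x_0)|+|p''(x_0)|\le C\int_{x_0-1}^{x_0+1}p$. For a sufficiently large absolute $K$ this is a contradiction.

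Now let $(x',x'')$ be a component of $\mathcal A_{j+1}$. A point of $\mathcal I_j$ in $(x'+K+1,x''-K-1)$ would lie in a component of $\mathcal I_j$ of length at least $2$, and would produce such an $x_0$. So this smaller interval lies in $\mathcal A_j$. The longest component of the active set thus grows by at most $2K+2$ per step. At least $L/(2K+2)$ steps are needed. ∎

REMARK 5.1. *This scale is consistent with Table 5 of [BIK]. There $\alpha^{1/4}\approx0.032$, and from iteration 3 to iteration 8 the active set gains $100$ points per step, the equivalent of a strip of width $0.04$. An upper bound of order $\alpha^{-1/4}$ is proved here only for the example of Theorem 5.2.*
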